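# Quasimetric Reinforcement Learning with Norm or Coordinatewise Heads Can Need Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric Reinforcement Learning (QRL) recovers optimal goal-reaching values on most state–goal pairs, provided that its model is a universal approximator. This paper asks how wide the latent space must be. We allow any encoder, followed by any head that is an asymmetric norm or that works coordinate by coordinate, as Interval Quasimetric Embeddings (IQE) do. We construct deterministic environments with $n$ states, two actions and unit costs, together with start and goal distributions. In them, every such model that has width at most $n^{1-25/\log\log n}$ and obeys QRL's local constraint on every transition underestimates almost every sampled distance by at least $\sqrt n$. A lookup table of width $n$ is exact. When zero-cost transitions are allowed, the worst-case share of the QRL objective attainable by these models at width $k\le n$ is $\Theta(k/n)$. For IQE, nearly linear lower bounds also hold under QRL's mean-square constraint and, separately, when starts and goals are both uniform over all states.

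## 1. Introduction

A goal-conditioned value function on $n$ states is a table with $n^2$ entries. Quasimetric models aim to replace this table with geometry. They encode each state as a vector in $\mathbb R^k$ and compute the cost-to-go from two such vectors with a *head* that satisfies the triangle inequality. We call $k$ the *width*.

Wang, Torralba, Isola and Zhang (2023) designed QRL for these models. It makes random state–goal pairs as distant as possible without overestimating the cost of any transition. In deterministic environments, they show that this recovers the optimal values on most sampled pairs if the model family is a universal approximator. The standard universal construction uses one coordinate per state (Liu et al., 2022; Wang & Isola, 2022b), so it is as large as the table.

There are good reasons to hope for far less. QRL only needs to be accurate on *random pairs*. A deterministic environment with *two actions* and unit costs is described by only $O(n\log n)$ bits. A *learned head* can adapt the latent geometry to the environment. Moreover, when distances are symmetric, a single coordinate already attains an $\Omega(1/\log n)$ share of the QRL objective, as follows from Bourgain's embedding (1985).

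We show that even with all three of these advantages, the width can need to be $n^{1-o(1)}$. The main example is a vehicle with a fuel tank. Most goals lie just outside its range, so they can be reached only after a long detour. These hard tasks fall into huge groups in which exchanging the goals of any two tasks makes both easy. A model of width $k$ can represent only $O(k)$ tasks in each group.

The paper makes four contributions, for the two families of heads defined in Section 2.2.

- **Recovery.** Under the per-transition constraint, accuracy within $\sqrt n$ steps on any fixed fraction of sampled pairs can require width $n^{1-o(1)}$. This holds even for an asymmetric norm chosen with full knowledge of the environment (Section 3.1).
- **The objective.** In an environment with costs in $\{0,1\}$ and $m$ goals, the best norm model of width $k\le m$ attains exactly a $k/m$ share of the objective. Storing $k$ columns of the table does equally well (Section 3.2).
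- **The mean-square constraint.** Under the constraint used in practice, IQE can be limited to an average distance of $\tilde O(k)$ when the true average is $\Omega(n)$. Every norm is limited to $\tilde O(\sqrt k\,n^{3/4})$ in the same environment (Section 3.3).
- **Uniform sampling.** With uniform starts and goals and the per-transition constraint, IQE can need $\Omega(n/\log^5 n)$ components for bounded additive error, however large each component is (Section 3.4).

## 2. Lookup Tables are Quasimetric Models

This section fixes the setting and describes the baseline that the lower bounds will match. Logarithms are in base 2, and $x^+=\max(x,0)$.

### 2.1 Goal Reaching and QRL

All Markov decision processes (MDPs) here are finite and deterministic, with nonnegative costs, and every state can reach every other. Let $d^*(s,g)=-V^*(s;g)$ be the least cost of a path from $s$ to $g$. It is a *quasimetric*: it is nonnegative, vanishes when $s=g$, and satisfies the triangle inequality.

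A *model of width $k$* is $d_\theta(s,g)=h(f(s),f(g))$. The encoder $f:\mathcal S\to\mathbb R^k$ is an arbitrary function, and the head $h$ is a quasimetric on $\mathbb R^k$. Learned projection layers count as part of the encoder.

Unless stated otherwise, probabilities and expectations are over independent $s\sim p_{\rm state}$ and $g\sim p_{\rm goal}$. QRL maximizes $\mathbb E[d_\theta(s,g)]$ subject to

$$d_\theta(s,s')\le \mathrm{cost}(s,s')\qquad\text{for every transition } s\to s'. \tag{1}$$

We call a model satisfying (1) *feasible*. By the triangle inequality, a feasible model has $d_\theta\le d^*$. Our bounds apply to all models that satisfy the constraint, so they do not depend on the optimizer.

### 2.2 Two Families of Heads

**Norm heads** have the form $h(u,v)=\Phi(v-u)$, where $\Phi:\mathbb R^k\to[0,\infty)$ is convex and positively homogeneous. We place no limit on the complexity of $\Phi$. This family includes Deep Norm and Wide Norm of any size, without their concave output activations (Pitis et al., 2020).

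**Coordinatewise heads** satisfy

$$\max_{j\le k}\delta_j(u_j,v_j)\ \le\ h(u,v)\ \le\ \sum_{j\le k}\delta_j(u_j,v_j) \tag{2}$$

for some functions $\delta_j\ge0$ that are quasiconvex in the first argument. That is, $\delta_j(a,b)\le\max\{\delta_j(a',b),\delta_j(a'',b)\}$ whenever $a'\le a\le a''$. We call the head *homogeneous* if one can take $\delta_j(a,b)=\kappa_j(b-a)^++\kappa_j'(a-b)^+$ with $\kappa_j,\kappa'_j\ge0$.

**IQE is homogeneous coordinatewise.** IQE (Wang & Isola, 2022b), the model used in QRL, splits the coordinates into $c$ components. Component $i$ outputs the Lebesgue measure

$$h_i(u,v)=\Big|\bigcup_j\,[u_{ij},\max(u_{ij},v_{ij})]\Big|.$$

IQE-sum is $\sum_i h_i$. IQE-maxmean is $\omega\max_i h_i+(1-\omega)\operatorname{mean}_i h_i$, with $\omega\in[0,1]$. The measure of a union lies between the largest of the lengths and their sum. So (2) holds with $\delta_j(a,b)=\kappa(b-a)^+$, where $\kappa=1$ for IQE-sum and $\kappa=\omega+(1-\omega)/c$ for IQE-maxmean.

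The quasimetric form of Metric Residual Networks (MRN; Liu et al., 2022) adds a Euclidean distance to a maximum of positive parts. It is both a norm head and homogeneous coordinatewise. The Poisson embedding PQE-LH (Wang & Isola, 2022a) is coordinatewise, with $\delta_j(a,b)$ a multiple of $1-e^{-(a-b)^+}$.

### 2.3 The Baseline

Choose goals $g_1,\dots,g_k$, and set $f_j(x)=-d^*(x,g_j)$ and $h(u,v)=\max_j(v_j-u_j)^+$. This is the classical landmark construction (e.g., Goldberg & Harrelson, 2005), and we call it the *lookup table*. Its head belongs to both families and is a special case of IQE-maxmean.

**Proposition 1 (Lookup Table; Folklore).** *The lookup table is feasible, and it is exact whenever the goal is one of $g_1,\dots,g_k$. If $p_{\rm goal}$ is supported on $m\ge k$ states, some choice of goals gives $\mathbb E[d_\theta]\ge\frac km\mathbb E[d^*]$.*

Appendix B contains the proofs of all statements.

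## 3. The Width of Quasimetric Reinforcement Learning

### 3.1 Recovery Can Need Nearly Linear Width

**Crowns.** Consider tasks $(s_1,g_1),\dots,(s_r,g_r)$ in which each start is far from its own goal but close to all the other goals. We call such a family a *crown*. Each kind of head has its own difficulty with crowns.

- **A coordinate** places the starts on a line. Suppose it places $s_i$ between two other starts. Both of those are close to $g_i$, so this coordinate cannot make $s_i$ far from $g_i$.
- **A norm** certifies that $g_i$ is far from $s_i$ with a linear function of the latent vector. An accurate certificate is high at $g_i$ and low at all other goals. If it uses up nearly the whole distance available between goals, its values at those other goals are nearly equal. The certificates then form a nearly diagonal matrix, which must have high rank.

**A Vehicle with a Fuel Tank.** It remains to find a two-action environment in which almost every task lies in a huge crown. Let a vehicle move in a high-dimensional grid, one coordinate at a time, using fuel equal to its squared displacement. The fuel needed between two random points is sharply concentrated. We make the tank slightly too small for a typical trip and put the only refill at the end of a long corridor.

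Now take two typical trips with the same midpoint and well-separated starts. They are the diagonals of a parallelogram. Exchanging their goals gives two sides of the parallelogram, and the fuel suffices for those. This geometry is due to Alon, Moitra and Sudakov (2012). Moving one coordinate at a time realizes it with two actions and only polylogarithmically many states per grid point.

**Theorem 2 (Width for Recovery).** *For infinitely many $n$, there is an explicit MDP with $n$ states, two actions and unit costs, with $p_{\rm state}$ and $p_{\rm goal}$ uniform on two sets of states, such that the following holds. For every feasible model of width $k\le n^{1-25/\log\log n}$, with probability $1-o(1)$ we have $d^*(s,g)\ge n/3$ and*

$$d_\theta(s,g)\ \le\ \begin{cases} d^*(s,g)-\dfrac{n}{7\sqrt k} & \text{for a norm head,}\\[2mm] k\log^2 n & \text{for a coordinatewise head.}\end{cases}$$

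*The $o(1)$ term depends only on $n$. In both cases the error is at least $\sqrt n$.*

By Proposition 1, width $n$ gives zero error, so the exponent 1 is optimal.

The values in this environment are simple. On start–goal pairs they are determined, to within $2\log^2 n$, by thresholding a Euclidean distance in fewer than $\log n$ dimensions. The need for large width comes from the form of the head together with the local constraint.

### 3.2 No Norm Outscores the Table in the Worst Case

A weaker request is that a narrow model attain a reasonable share of the objective. For norm heads we can give the exact answer.

**Theorem 3 (Optimal Share of the Objective).** *For every $m\ge2$, there is an MDP with $n=4m$ states, two actions and costs in $\{0,1\}$, with $p_{\rm state}$ and $p_{\rm goal}$ each uniform on $m$ states, such that $\mathbb E[d^*]>0$ and, for every $k\le m$,*

$$\max\ \mathbb E[d_\theta]=\frac km\,\mathbb E[d^*].$$

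*The maximum is over feasible models of width $k$ with norm heads. Feasible models of width $k$ with coordinatewise heads attain at most twice this value.*

With Proposition 1, the worst-case share is therefore $\Theta(k/n)$ for both families. At $k=1$, asymmetry lowers it from $\Omega(1/\log n)$ to $O(1/n)$. In this example the objective comes from rare pairs, whereas Theorem 2 concerns typical ones.

### 3.3 The Constraint Used in Practice

Implementations of QRL enforce (1) only on average. For unit costs, the constraint is

$$\mathbb E_{(s,a,s')\sim p_{\rm transition}}\big[\big((d_\theta(s,s')-1)^+\big)^2\big]\le\epsilon^2. \tag{3}$$

This allows a few transitions to be stretched enormously. We use a layered expander, in which stretching a few transitions separates only a few pairs.

**Theorem 4 (Mean-Square Constraint).** *For infinitely many $n$, there is an MDP with $n$ states, two actions and unit costs, with $p_{\rm state}$ and $p_{\rm goal}$ uniform on two sets of states, in which $d^*(s,g)\ge n/3$ with probability $1-o(1)$. If a model of width $k$ satisfies (3) with $p_{\rm transition}$ uniform on state–action pairs, then*

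$$\mathbb E[d_\theta]\ \le\ C(1+\epsilon)\cdot\begin{cases} k\log^6 n & \text{for a homogeneous coordinatewise head,}\\ \sqrt k\,n^{3/4}\log^{3/2}n & \text{for a norm head,}\end{cases}$$

*where $C$ is an absolute constant.*

The first bound matches the lookup table up to logarithmic factors. For fixed $\epsilon$, Markov's inequality turns the bounds into width requirements. Even constant-factor accuracy on a fixed fraction of pairs needs width $\tilde\Omega(n)$ for IQE and MRN, and $\tilde\Omega(\sqrt n)$ for any norm.

### 3.4 Uniform Starts and Goals

So far, starts and goals have come from different sets. For IQE, a nearly linear bound also holds when both are uniform. It then applies to the number of components alone.

**Theorem 5 (Uniform Sampling).** *There is an absolute constant $C$ such that, for infinitely many $n$, some MDP with $n$ states, two actions and unit costs has the following property. Let $s$ and $g$ be independent and uniform over all states. For every feasible IQE-maxmean model with $c$ components of any size, and every integer $r\ge0$,*

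$$\mathbb P[d_\theta(s,g)\ge r+C]\le16\,c\,(r+1)^5\,2^{-r},\qquad \mathbb P[d^*(s,g)\le r]\le 2^{r+1}/n.$$

*Consequently, bounded additive error on a fixed positive fraction of pairs requires $c=\Omega(n/\log^5n)$. For a feasible IQE-sum model of any width, the first inequality holds with $c=1$.*

## 4. Related Work

**Quasimetric Models.** Liu et al. (2022) and Wang & Isola (2022b) prove universal approximation, and Wang et al. (2023) build QRL's recovery guarantee on it. Our results leave that guarantee intact and show how large a model its hypothesis can require.

**Dimension of Metric Embeddings.** Arias-de-Reyna & Rodríguez-Piazza (1992) give $n$-point metrics that need dimension $\Omega(n)$ in every normed space, for any fixed distortion below 2. Matoušek (1996) proves a bound of $n^{\Omega(1/D)}$ for distortion $D$. Both results require all pairs to be preserved. For average distortion, the quantity closest to the QRL objective, Naor (2017) proves a bound of $n^{\Omega(1/D)}$ for bounded-degree expanders, with an unspecified constant in the exponent. Using directed transitions, Theorem 2 reaches exponent 1 for typical pairs and arbitrary norms, at additive error $\sqrt n$. Theorem 3 gives dimension $\Omega(n/D)$ for average distortion $D$. The proofs of Theorems 4 and 5 adapt the expander method of this literature (see also Lee, Mendel & Naor, 2005).

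**Heuristics, Labels and Reachability.** The closest result on typical pairs that we know is by Eden, Indyk & Xu (2022, Lemma 3.8). On a complete graph with random weights, a consistent $\ell_\infty$ heuristic of sublinear dimension is inexact on a constant fraction of pairs, by a small tolerance. Theorem 2 needs only two actions and unit costs, covers every asymmetric norm, and forces polynomial additive error on almost all sampled pairs. Gokhale et al. (2026) obtain an $\Omega(n)$ bound for inner-product embeddings of reachability on all pairs, by counting graphs. Direct counting cannot give such a bound here, because there are only $2^{O(n\log n)}$ two-action unit-cost MDPs. Kosowski, Uznański & Zuzic (2019) connect induced matchings to nearly linear lower bounds in sparse graphs, for the different model of hub labels.

**Orders and Directed Cuts.** Crowns are the standard examples of Dushnik & Miller (1941), and our treatment of coordinatewise heads is a quantitative form of their argument. The graph in Theorem 3 is modeled on the poset of Kelly (1981). The rank bound for nearly diagonal matrices is standard (see Alon, 2009). Charikar, Makarychev & Makarychev (2006) and Mémoli, Sidiropoulos & Sridhar (2018) study the approximation of quasimetrics by mixtures of directed cuts and of $\{0,1\}$-valued quasimetrics. We use these two kinds of mixture in Theorems 4 and 5.

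## 5. Implications

For norm and coordinatewise heads, no guarantee that covers all deterministic environments can replace universal approximation by width $n^{1-\gamma}$ for a fixed $\gamma>0$. This remains true with two actions, unit costs and perfect optimization. Three questions remain open.

**Constant-Factor Accuracy for Norms.** For norm heads, Theorem 2 forces a large additive error, but a relative error of only $\Omega(1/\sqrt k)$. For constant-factor accuracy on most pairs, our bounds leave the required width between $\tilde\Omega(\sqrt n)$ and $n$.

**Assumptions That Permit Narrow Models.** QRL works well on control benchmarks. A theory of this success must use a property of those environments beyond their small action sets, perhaps low intrinsic dimension.

**From Values to Policies.** Our bounds concern values. A model with poor values may still rank actions well, and the width needed for QRL to yield a good policy is a separate question.

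## A. Discussions and Scope

**The Relaxed Uniform Constraint.** Wang et al. (2023) also analyze the constraint $d_\theta(s,s')\le\mathrm{cost}(s,s')+\epsilon$, and compare $d_\theta$ with $(1+\epsilon)d^*$. With unit costs, $d_\theta/(1+\epsilon)$ is then feasible and its head is in the same family. Theorems 2 and 5 therefore apply to this rescaled model for every $\epsilon\ge0$.

**Equal Start and Goal Distributions.** In Theorem 2, replace both distributions by their equal mixture. The conclusion then holds with probability at least $1/4-o(1)$.

**Other Heads.** Some restriction on the head is necessary, since an arbitrary head could store $d^*$ and use one coordinate as an index. We make no claim about heads outside the two families, such as Deep Norm with concave activations.

**Constants.** Theorems 2, 4 and 5 are asymptotic, and their constants are too large to say anything about current benchmarks. Theorem 3 is exact at every size.

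## B. Proofs

### B.1 Proposition 1: Lookup Table

The model is $d_\theta(s,g)=\max_j\big(d^*(s,g_j)-d^*(g,g_j)\big)^+$. By the triangle inequality this is at most $d^*(s,g)$, with equality when $g=g_j$. A uniformly random set of $k$ of the $m$ goals contains each goal with probability $k/m$. So the objective is at least $\frac km\mathbb E[d^*]$ on average over this choice, and hence for some choice. ∎

### B.2 Theorem 2: Width for Recovery

For a norm head and any vector $z$, a subgradient of $\Phi$ at $z$ is a linear function $\ell\le\Phi$ with $\ell(z)=\Phi(z)$. So for a feasible model, each pair $(s,g)$ has a *certificate* $w=\ell\circ f$, with $\ell$ linear, such that

$$w(g)-w(s)=d_\theta(s,g),\qquad w(y)-w(x)\le d^*(x,y)\quad\text{for all states }x,y. \tag{4}$$

**Lemma 6 (Crowns).** *Let $(s_i,g_i)_{i\in I}$ satisfy $d^*(s_i,g_j)\le L$ and $d^*(g_j,g_i)\le\Delta$ for all $i\ne j$, where $\Delta>0$. Let $d_\theta$ be feasible and of width $k$.*

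*(a) For a coordinatewise head, $d_\theta(s_i,g_i)\le kL$ for all but at most $2k$ indices.*

*(b) For a norm head, $d_\theta(s_i,g_i)\le\big(1-\frac1{2\sqrt k}\big)\Delta+L$ for all but at most $4k$ indices.*

*Proof.* (a) For each coordinate $j$, discard one index that minimizes $f_j(s_i)$ and one that maximizes it. Let $i$ be an index that remains. For each $j$, there are $i',i''\ne i$ with $f_j(s_{i'})\le f_j(s_i)\le f_j(s_{i''})$. Quasiconvexity and the left side of (2) give

$$\delta_j\big(f_j(s_i),f_j(g_i)\big)\le\max\{d_\theta(s_{i'},g_i),\,d_\theta(s_{i''},g_i)\}\le L.$$

Sum over $j$ and use the right side of (2).

(b) Put $\eta=1/(2\sqrt k)$, and suppose that $r\ge1$ indices violate the bound. For each of them, let $w_i$ be a certificate of $(s_i,g_i)$. On these indices, define the $r\times r$ matrix

$$M_{ij}=\Delta-w_i(g_i)+w_i(g_j).$$

Each row is an affine function of $f(g_j)$, so $\operatorname{rank}M\le k+1$. The diagonal entries equal $\Delta$. For $j\neq i$, (4) gives $w_i(g_i)-w_i(g_j)\le\Delta$ and $w_i(g_j)\le w_i(s_i)+L$. Hence

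$$0\le M_{ij}\le\Delta+L-d_\theta(s_i,g_i)\le\eta\Delta .$$

The trace of a matrix is at most the sum of its singular values. By Cauchy–Schwarz,

$$r^2\Delta^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le(k+1)(r+r^2\eta^2)\Delta^2.$$

Since $(k+1)\eta^2\le\frac12$, we get $r\le2(k+1)\le4k$. ∎

**The return corridor.** We use the following construction here and in Appendix B.4. Start with $N$ *core* states, some of which are goals, such that every core state can reach a goal. Add a one-way corridor of $N+1$ states, and let both actions at every goal lead to its entrance. The corridor's last state leads to the root of a binary tree of depth $\lceil\log N\rceil$. This tree has $N-1$ new internal states, and its leaves are the core states. All costs are 1.

The result has $n=3N$ states, and every state can reach every other. A path between core states that leaves the core has length at least $N$. Every goal can reach every core state within $N+2+\lceil\log N\rceil$ steps.

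**The environment.** Let $q$ be a sufficiently large integer, and set

$$D=q^5,\qquad X=\{1,\dots,q\}^D,\qquad m=q^D,\qquad L=q^6.$$

Let $\mu=D(q^2-1)/6$ be the mean of $\|x-y\|_2^2$ for independent uniform $x,y\in X$. The tank holds $F=\lfloor\mu-D/2\rfloor$ units of fuel.

The core consists of a goal $g_x$ for each $x\in X$ and of all tuples $(x,i,b,r)$. Here $x\in X$ is the position, $i\in\{1,\dots,D\}$ is the active coordinate, $b\in\{1,\dots,q\}$ is a proposed value for it, and $r\in\{0,\dots,F\}$ is the remaining fuel. At a tuple, the two actions are as follows.

- **Next** advances $b$ cyclically.
- **Move** leaves the state unchanged if $(b-x_i)^2>r$. Otherwise, let $x'$ be $x$ with coordinate $i$ replaced by $b$. The next state is $(x',\,i+1,\,1,\,r-(b-x_i)^2)$ if $i<D$, and $g_{x'}$ if $i=D$.

Attach the return corridor. Let $p_{\rm state}$ be uniform on the states $s_x=(x,1,1,F)$, and let $p_{\rm goal}$ be uniform on the goals.

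We have $N=m(Dq(F+1)+1)$, so $m\le n\le q^{13}m$. For large $q$, it follows that

$$q^5\le\log n\le q^6,\qquad 2+\lceil\log N\rceil\le L\le\log^2n.$$

A path from $s_x$ to $g_y$ within the core sets each coordinate exactly once, so it uses $\|x-y\|_2^2$ fuel. When the fuel suffices, each coordinate can be set in at most $q$ steps. Therefore

$$\begin{aligned} d^*(s_x,g_y)&\le L &&\text{if }\|x-y\|_2^2\le F,\\ N\le d^*(s_x,g_y)&\le N+2L &&\text{if }\|x-y\|_2^2>F,\\ d^*(g_x,g_y)&\le N+L &&\text{for all }x,y.\end{aligned} \tag{5}$$

Call $(x,y)$ *typical* if $F<\|x-y\|_2^2\le F+D$. The next lemma is a bipartite version of the construction of Alon, Moitra and Sudakov (2012).

**Lemma 7 (Few Crowns Cover Most Pairs).** *A uniform pair is typical with probability at least $1-2e^{-2q/9}$. The typical pairs can be partitioned into at most $16^Dm$ groups such that any two distinct pairs $(x,y),(x',y')$ in one group satisfy $\|x-y'\|_2^2\le F$.*

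*Proof.* The squared distance is a sum of $D$ independent terms in $[0,q^2]$. A pair is typical if this sum is within $D/3$ of $\mu$. By Hoeffding's inequality, that fails with probability at most $2\exp(-2D/(9q^4))=2e^{-2q/9}$.

An integer vector $z$ with $\|z\|_2^2\le D$ has $\|z\|_1\le D$. So there are at most $2^D\binom{2D}{D}\le8^D$ such vectors, including zero. We can therefore color $X$ greedily with $8^D$ colors so that distinct points of the same color have squared distance greater than $D$.

Group the typical pairs by the vector $x+y$ and the color of $x$. This gives at most $(2q)^D8^D=16^Dm$ groups.

Distinct pairs in one group have $x\ne x'$, so $\|x-x'\|_2^2>D$. Put $v=y-x$ and $v'=y'-x'$. Since $x+y=x'+y'$, we have $y'-x=(v+v')/2$ and $x'-x=(v-v')/2$. The parallelogram law gives

$$\|y'-x\|_2^2=\tfrac12\|v\|_2^2+\tfrac12\|v'\|_2^2-\|x'-x\|_2^2\le(F+D)-D=F.\qquad∎$$

*Proof of Theorem 2.* By (5), every typical pair has $d^*(s_x,g_y)\ge N=n/3$. Also by (5), each group satisfies the hypotheses of Lemma 6 with $\Delta=N+L$, so it contains at most $4k$ exceptional pairs. A random pair is thus atypical or exceptional with probability at most

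$$2e^{-2q/9}+\frac{4k\,16^D}{m}\ \le\ 2e^{-2q/9}+\frac{4k\,q^{13}\,16^D}{n}. \tag{6}$$

Since $\log\log n\le6\log q$, we have $16^D=m^{4/\log q}\le n^{24/\log\log n}$. Also $q^{13}\le\log^3n$. So for $k\le n^{1-25/\log\log n}$, the last term of (6) is at most $4n^{-1/\log\log n}\log^3n=o(1)$.

Consider a typical pair that is not exceptional. For a coordinatewise head, $d_\theta\le kL\le k\log^2n$. For a norm head,

$$d_\theta\ \le\ N-\frac{N}{2\sqrt k}+2L\ \le\ d^*-\frac{n}{6\sqrt k}+2\log^2n\ \le\ d^*-\frac n{7\sqrt k}.$$

The last step uses $k\le n$ and that $n$ is large. Finally, $k\log^2n=o(n)$ in the stated range, so both errors are at least $\sqrt n$ for large $n$. ∎

### B.3 Theorem 3: Optimal Share of the Objective

The states are $s_1,\dots,s_m$, $g_1,\dots,g_m$, $a_1,\dots,a_{m+1}$ and $b_1,\dots,b_{m-1}$. Whenever both endpoints exist, the following transitions are present and cost 0:

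$$s_i\to a_{i+1},\quad s_i\to b_{i-1},\quad a_i\to a_{i+1},\quad a_i\to g_i,\quad b_i\to b_{i-1},\quad b_i\to g_i.$$

The transitions $a_{m+1}\to a_1$ and $g_i\to s_i$ cost 1. Unused actions are self-loops. Every state can reach $a_1$, and $a_1$ can reach every state. Starts are uniform on the $s_i$, and goals are uniform on the $g_i$.

The goals that $s_i$ can reach at zero cost are exactly the $g_j$ with $j\neq i$. Also $d^*(s_i,g_i)=1$, via the transition $a_{m+1}\to a_1$. Hence $\mathbb E[d^*]=1/m$, and every feasible model has

$$\frac{\mathbb E[d_\theta]}{\mathbb E[d^*]}=\frac1m\sum_{i=1}^m d_\theta(s_i,g_i).$$

**Coordinatewise heads.** Lemma 6(a) with $L=0$ shows that at most $2k$ terms are nonzero. Each term is at most 1.

**Norm heads.** Let $w_i=\ell_i\circ f$ be a certificate of $(s_i,g_i)$, and define the $m\times m$ matrix

$$M_{ij}=w_i(a_j)-w_i(a_{j+1})=\ell_i\big(f(a_j)-f(a_{j+1})\big).$$

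Its rank is at most $k$. By (4), $w_i$ does not increase along zero-cost transitions. So $M_{ij}\ge0$ and

$$M_{ii}\ge w_i(g_i)-w_i(s_i)=d_\theta(s_i,g_i).$$

Row $i$ sums to $w_i(a_1)-w_i(a_{m+1})\le d^*(a_{m+1},a_1)\le1$. All eigenvalues of $M$ therefore have modulus at most 1, and at most $k$ of them are nonzero. Thus

$$\sum_i d_\theta(s_i,g_i)\le\operatorname{tr}M\le k.$$

The lookup table attains equality. ∎

### B.4 Theorem 4: Mean-Square Constraint

We use a theorem of Morgenstern (1994). There are infinitely many connected simple 3-regular graphs whose adjacency eigenvalues, apart from the single eigenvalue 3, all lie in $[-2\sqrt2,2\sqrt2]$. The following consequence is known (see Lubetzky & Peres, 2016), and we include its short proof.

**Lemma 8 (Fast Mixing with Two Actions).** *For infinitely many $m$, there is a directed graph $Y$ on $m$ nodes, with all in-degrees and out-degrees equal to 2, whose random-walk matrix $P$ has the following property. For every $t\ge0$, the operator norm $\lambda_t$ of $P^t$ on mean-zero functions satisfies $\lambda_t^2\le2(t+1)^22^{-t}$.*

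*Proof.* The nodes of $Y$ are the oriented edges $(u,v)$ of one of Morgenstern's graphs. The successors of $(u,v)$ are the edges $(v,w)$ with $w\ne u$. The operator $Q=2P$ acts by $Q\psi(u,v)=\sum_{w\sim v}\psi(v,w)-\psi(v,u)$.

Take an orthogonal eigenbasis of the adjacency matrix. For an eigenvector $\varphi$ with eigenvalue $\lambda$, let $\psi_1(u,v)=\varphi(u)$ and $\psi_2(u,v)=\varphi(v)$. Then $Q\psi_1=2\psi_2$ and $Q\psi_2=\lambda\psi_2-\psi_1$. The spans of these pairs are invariant and mutually orthogonal, and $\lambda=3$ gives the constants.

On each of the other spans, the eigenvalues of $Q$ solve $z^2-\lambda z+2=0$, so they have modulus $\sqrt2$. In a unitary triangular form of $Q$ on that span, the off-diagonal entry has modulus at most $\|Q\|=2$. So $Q^t$ has norm at most $(1+\sqrt2\,t)2^{t/2}$ there.

On the orthogonal complement of all the spans, $Q\psi(u,v)=-\psi(v,u)$, which is an isometry of that complement. Dividing by $2^t$ proves the bound. ∎

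The matrix $P$ is doubly stochastic, and the same bound holds for the backward walk $P^\top$. Below, $L^2$ norms are taken with respect to the uniform probability measure.

**The environment.** Let $T=\lfloor\log(m/\log m)\rfloor$. The core is $Y\times\{0,\dots,T\}$. For $t<T$, the two actions lead from $(y,t)$ to the two successors of $y$ in layer $t+1$. Starts are uniform on layer $0$, and goals are uniform on layer $T$. Attach the return corridor, so that $n=3(T+1)m$.

A start can reach at most $2^T\le m/\log m$ goals within the core. Hence $d^*(s,g)\ge n/3$ with probability at least $1-1/\log m$.

Constraint (3) and Jensen's inequality bound the total length of the $2n$ transitions:

$$\sum_{(s,a)}d_\theta(s,s')\le B:=2n(1+\epsilon). \tag{7}$$

Put $K=2(T+1)^2$ and $\Gamma=32K^2m2^{-T}=O(\log^5n)$. Note that $\lambda_t^2\le K2^{-t}$ for $t\le T$.

**Lemma 9 (Cuts).** *Let $U$ be a set of states that contains a fraction $\alpha$ of the starts and misses a fraction $\beta$ of the goals. Let $\partial U$ be the set of transitions that leave $U$. Then $\alpha\beta\le\Gamma|\partial U|/m$.*

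*Proof.* We may assume that $\alpha\beta>0$. Then $|\partial U|\ge1$, because every state can reach every other. So we may also assume that $\alpha\beta>\Gamma/m=32K^22^{-T}$.

Let $t=\lceil\log(4K/\alpha)\rceil$. Then $4K/\alpha\le2^t\le8K/\alpha$, and therefore $2^{T-t}\ge4K/\beta$. In particular, $t\le T$.

Walk forward for $t$ random steps from a uniform start in $U$. The squared $L^2$ distance between the endpoint's density and the constant 1 is at most $\lambda_t^2/\alpha\le1/4$. So the endpoint is within total variation distance $1/4$ of uniform on layer $t$. The same holds for a backward walk of $T-t$ steps from a uniform goal outside $U$. We can therefore couple the two walks so that they meet with probability at least $1/2$.

When they meet, they form a path that uses a transition of $\partial U$. By double stochasticity, the forward walk uses any given transition with probability at most $1/(2\alpha m)$. For the backward walk the bound is $1/(2\beta m)$. Hence

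$$\frac12\le|\partial U|\Big(\frac1{2\alpha m}+\frac1{2\beta m}\Big)\le\frac{|\partial U|}{\alpha\beta m}.$$

This suffices, because $\Gamma\ge2$. ∎

**Homogeneous coordinatewise heads.** For a real function $\psi$ on states, apply Lemma 9 to $U=\{\psi\le\tau\}$ and integrate over $\tau$. This gives

$$\mathbb E\big[(\psi(g)-\psi(s))^+\big]\le\frac\Gamma m\sum_{(s,a)}\big(\psi(s')-\psi(s)\big)^+.$$

Apply this to $\psi=\kappa_jf_j$ and to $\psi=-\kappa_j'f_j$, and add. By (2) and (7),

$$\mathbb E\big[\delta_j(f_j(s),f_j(g))\big]\le\frac\Gamma m\sum_{(s,a)}\delta_j\big(f_j(s),f_j(s')\big)\le\frac{\Gamma B}m.$$

Summing over $j$ gives $\mathbb E[d_\theta]\le k\Gamma B/m=O((1+\epsilon)k\log^6n)$.

**Norm heads.** Let $\|z\|=\max\{\Phi(z),\Phi(-z)\}$. By John's ellipsoid theorem, applied after factoring out the null space, there is a Euclidean seminorm $|\cdot|$ with $\|z\|\le|z|\le\sqrt k\,\|z\|$. Any two states are joined in each direction by a simple path, so (7) gives $\|f(x)-f(y)\|\le B$ for all states $x,y$.

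Let $t=\lfloor T/2\rfloor$, and let $\bar z$ be the mean of $f$ on layer $t$. Let $z_s$ be the mean of $f$ after $t$ random forward steps from $s$. Let $z^g$ be its mean after $T-t$ random backward steps from $g$. Subadditivity of $\Phi$ gives

$$d_\theta(s,g)\le\Phi(z_s-f(s))+\Phi(f(g)-z^g)+|z_s-\bar z|+|z^g-\bar z|.$$

By convexity, the first two terms are at most the expected $d_\theta$-lengths of the two walks. The walks use transitions in disjoint layers. For uniform $s$ and $g$, each transition within the core is used with probability $1/(2m)$. So these two terms contribute at most $B/(2m)$ in expectation.

On layer $t$ we have $|f-\bar z|\le\sqrt kB$. Applying Lemma 8 in each Euclidean coordinate gives $\mathbb E|z_s-\bar z|^2\le\lambda_t^2kB^2$ and $\mathbb E|z^g-\bar z|^2\le\lambda_{T-t}^2kB^2$. Since $2^{-T}=O(\log^2n/n)$,

$$\mathbb E[d_\theta]\le\frac B{2m}+(\lambda_t+\lambda_{T-t})\sqrt k\,B=O\big((1+\epsilon)\sqrt k\,n^{3/4}\log^{3/2}n\big).\qquad∎$$

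### B.5 Theorem 5: Uniform Sampling

The MDP is the graph $Y$ of Lemma 8, with $n=m$ states. Fewer than $2^{r+1}$ states lie within $r$ steps of any start, which proves the bound on $d^*$. Let $(X_t)$ be the random walk on $Y$ from a uniform state.

**Decomposing IQE.** Each component can be written as

$$h_i(u,v)=\int_{\mathbb R}\mathbf 1\big[\exists j:\ u_{ij}\le\tau<v_{ij}\big]\,d\tau.$$

The integrand is zero exactly when $\{j:v_{ij}>\tau\}\subseteq\{j:u_{ij}>\tau\}$, so it is a $\{0,1\}$-valued quasimetric. For IQE-maxmean, $d_\theta=\max_{i\le c}\rho_i$, where $\rho_i$ is $\omega h_i+(1-\omega)\operatorname{mean}_{i'}h_{i'}$ composed with the encoder. Each $\rho_i$ is a nonnegative mixture of $\{0,1\}$-valued quasimetrics, and $\rho_i\le d^*$. An IQE-sum model is a single such mixture.

By a union bound, it suffices to prove the first inequality with $c=1$ for one such mixture $\rho\le d^*$.

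**The mean of $\rho$ is bounded.** Lemma 8 gives $\lambda_{10}\le1/2$. If a set $U$ has measure $p$ or $1-p$, where $p\le1/2$, then

$$\mathbb P[X_0\notin U,\ X_{10}\in U]\ge p(1-p)(1-\lambda_{10})\ge p/4.$$

By stationarity, $\mathbb P[X_0\notin U,\ X_1\in U]\ge p/40$.

Let $\pi$ be a $\{0,1\}$-valued quasimetric on states. Group the states into classes at mutual distance zero. Order the classes linearly so that $\pi(x,y)=0$ only if the class of $x$ is no later than that of $y$.

Choose a median class, so that the states before it and the states after it each have measure at most $1/2$. Let $p$ be the larger of these two measures. Since $\pi$ vanishes within the median class, $\mathbb E[\pi(s,g)]\le4p$.

Some initial segment $U$ of the classes has measure $p$ or $1-p$, and every transition that enters $U$ has $\pi=1$. Hence $\mathbb E[\pi(s,g)]\le160\,\mathbb E[\pi(X_0,X_1)]$. Integrating over the mixture gives $\mathbb E[\rho(s,g)]\le160$.

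**The tail of $\rho$ is small.** By averaging, some state $z$ has $\mathbb E[\rho(s,z)]+\mathbb E[\rho(z,g)]\le320$. By Markov's inequality, the sets $A=\{x:\rho(x,z)\le640\}$ and $A'=\{x:\rho(z,x)\le640\}$ each have measure at least $1/2$. The triangle inequality gives

$$\rho(s,g)\le d^*(s,A)+1280+d^*(A',g),$$

where the distance to or from a set is the minimum over that set.

If $d^*(s,A)>t$, then $P^t\mathbf 1_A(s)=0$. Let $p_A$ be the measure of $A$. Chebyshev's inequality bounds the probability of this event by $\lambda_t^2(1-p_A)/p_A\le\lambda_t^2$. So for every integer $a\ge0$,

$$\mathbb P[d^*(s,A)\ge a]\le4(a+1)^22^{-a}.$$

The backward walk gives the same bound for $d^*(A',g)$. Since $s$ and $g$ are independent,

$$\mathbb P[\rho(s,g)\ge r+1280]\le\sum_{a=0}^r\mathbb P[d^*(s,A)\ge a]\ \mathbb P[d^*(A',g)\ge r-a]\le16(r+1)^52^{-r}.$$

This proves the first inequality with $C=1280$.

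**The number of components.** Suppose that $d_\theta\ge d^*-\xi$ with probability at least $p_0$, for a fixed integer $\xi\ge0$ and a fixed $p_0>0$. For large $n$, take $r=\lfloor\log(p_0n)\rfloor-C-\xi-2$. Then $\mathbb P[d^*\le r+C+\xi]\le p_0/2$, so $\mathbb P[d_\theta\ge r+C]\ge p_0/2$. The first inequality now gives

$$c\ \ge\ \frac{p_0\,2^r}{32(r+1)^5}=\Omega\Big(\frac n{\log^5n}\Big).\qquad∎$$
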